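# Euclidean corrections to mean field at all orders for the Minimum Matching problem in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum matching of $N$ random points in the $d$-dimensional unit cube has length asymptotic to $\beta^E(d)N^{1-1/d}$. Mézard and Parisi proposed to compute $\beta^E(d)$ by adding to mean field one diagram for each pattern of correlated links. We prove that this expansion is asymptotic to all orders as $d\to\infty$, the limit $N\to\infty$ being taken first. Fix $n\ge3$, keep the diagrams with fewer than $n$ points, and place a logarithmic cut-off on the cavity fields. The remaining relative correction is then asymptotic to $(-1)^nc_n\,d^{-3/2}\,[n^{n-2}/(n-1)^{n-1}]^{d/2}$, with an explicit $c_n>0$. Thus any contribution beyond all orders of the expansion is smaller than every exponential in $d$. Convergence at fixed $d$ is not claimed.

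PACS numbers: 75.10.Nr, 02.60.Pn, 64.60.Cn

---

Mean field theory is most useful when it is the first term of an expansion whose later terms can be trusted. For frustrated systems with quenched disorder these terms are hard to obtain even formally, and at zero temperature there is seldom any control on what they leave out. The Minimum Matching Problem (MMP) is one of the few cases where the whole expansion can be written down. Mézard and Parisi solved its mean field version [13,14] and showed how to restore the Euclidean correlations one diagram at a time [15]. Boutet de Monvel and Martin [4] compared the first two approximations with simulations for $2\le d\le10$. They found them very accurate, but argued that arbitrarily long loops add a term of relative order $1/d^2$ which no finite set of diagrams can reproduce; see also [7].

Here we determine what the expansion captures at large $d$. First, we show that finitely many diagrams give the ground state energy to within $e^{-Ad}$, however large $A$ is. Second, we show that among the diagrams with $n$ points the polygon dominates. Third, we evaluate the polygon, and so obtain the exact asymptotic error of every truncation by number of points.

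Given $N$ points and a length for each pair, the MMP asks for the pairing of smallest total length. In the *Euclidean* model the points are independent and uniform in the unit cube. The optimum divided by $N^{1-1/d}$ tends to a constant $\beta^E(d)$ [17], and periodic boundary conditions give the same constant [8]. In the *random link* model the lengths are independent, with $P(l\le r)\sim B_dr^d$, where $B_d$ is the volume of the unit ball. We call its constant $\beta^{RL}(d)$.

The mean field prediction for $\beta^{RL}$ was proved by Aldous [1] at $d=1$ and by Wästlund [18] for all $d\ge1$. For the Euclidean model at large $d$, the published rigorous result known to us is the leading behavior $\beta^E\sim\frac12B_d^{-1/d}$, due to Bertsimas and van Ryzin [2]. The work closest to ours is that of Lucibello, Parisi and Sicuro [12]. Using replicas, they gave the rules for all diagrams and computed the polygons. They also found a massless mode, which is what makes long loops a real concern.

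We begin by writing the expansion without replicas. Choose the unit of length so that a ball of radius 1 contains one point on average, and normalize $dx$ so that this ball has volume 1. Give the link $xy$ the weight $w_{xy}=d(|x-y|-1)$. The mean number of links of weight at most $w$ at a point is then $\mu(w)=(1+w/d)_+^d$. Set
$$\lambda=2\log d,\qquad I=[-d-\lambda,\lambda].$$

Let $X$ be a finite graph with such weights, in which each vertex $x$ may be left unmatched for a penalty $u_x\in I$. Write $C(X)$ for the minimum of weights plus penalties. The *cavity field* $h_X(x)=C(X)-C(X-x)$ satisfies [18]
$$h_X(x)=\min\Big(u_x,\ \min_{y\sim x}\,[w_{xy}-h_{X-x}(y)]\Big),\tag{1}$$
so it lies in $I$. Links with $w>2\lambda$ are never used.

The order parameter is a measure $\rho$ of mass 1 on $I$, described by its tail $F(t)=\rho((t,\lambda])$. Truncation need not preserve positivity. We therefore work in the class $\mathcal C$ of signed measures with total variation at most 2 and $F\ge0$.

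A *diagram* is a single link or a 2-connected simple graph. For a diagram $g$ with $p$ points and $|g|$ links, put
$$\mathcal E_g[F]=\frac1{|\mathrm{Aut}\,g|}\int\prod_{i=1}^p\rho(dh_i)\int dx_2\cdots dx_p\sum_{g'\subseteq g}(-1)^{|g|-|g'|}\,C(g').\tag{2}$$
Here $g'$ runs over the subsets of links, vertex $i$ has position $x_i$ and penalty $h_i$, and $x_1=0$. For a finite set $\mathcal D$ of diagrams containing the single link, the action is
$$\mathcal S_{\mathcal D}[F]=\langle h\rangle-\int_IF\log F\,dt+\sum_{g\in\mathcal D}\mathcal E_g[F],\qquad \langle h\rangle=\int h\,\rho(dh).\tag{3}$$

Apart from the cut-off $\lambda$, this is the zero temperature replica symmetric action of [12,15]. The alternating sum in (2) expresses their rule that every link carries at least one replica. The single link gives mean field, and adding the triangle gives the three-link approximation. Nothing below uses this correspondence.

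The saddle point equation is
$$F(t)=e^{-G_{\mathcal D}[F](t)}\quad(t<\lambda),\qquad G_{\mathcal D}[F](t)=-\sum_{g\in\mathcal D}\frac{\delta\mathcal E_g}{\delta F(t)}.\tag{4}$$
To compute the derivative, choose a vertex in (2) in all possible ways, fix its penalty at $t$, and replace $C$ by the indicator that this vertex is unmatched. A solution $F_{\mathcal D}$ gives the prediction
$$\beta^{\mathcal D}(d)=B_d^{-1/d}\Big(\frac12+\frac1d\,\mathcal S_{\mathcal D}[F_{\mathcal D}]\Big).$$
Finally, define
$$\tau_n=\frac{(n-1)^{n-1}}{n^{n-2}},\qquad c_n=\Gamma\Big(2-\frac2n\Big)^n\sqrt{\frac{(n-1)^{2n-3}}{\pi\,n^{n-2}(n-2)^{n-1}}}\ \Big(1-\frac{\mathbf 1_{n\text{ odd}}}{n^2}\Big).$$
The sequence $\tau_n$ increases, while $\tau_n/n$ decreases to $1/e$. The first values are in Table I.

**Theorem.** *Fix a finite set $\mathcal D$ of diagrams containing the single link. For large $d$, Eq. (4) has exactly one solution in $\mathcal C$. Suppose that $n\ge3$ and that $\mathcal D$ contains every diagram with fewer than $n$ points. If $\mathcal D$ does not contain the $n$-gon, then as $d\to\infty$*
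$$\frac{\beta^E(d)-\beta^{\mathcal D}(d)}{\beta^E(d)}=\big[(-1)^nc_n+o(1)\big]\,d^{-3/2}\,\tau_n^{-d/2}.\tag{5}$$
*If it does contain the $n$-gon, (5) holds with $c_n$ replaced by $0$. When $\mathcal D$ is the single link, $\beta^{\mathcal D}-\beta^{RL}=O(e^{-Ad})$ for every $A$.*

The $k$-link truncation discussed in [4] contains all diagrams with at most $\sqrt{2k}$ points. For fixed $k\ge2$, its relative error is therefore $O\big((e/\sqrt{2k})^{d/2}\big)$.

For $n=3$, the relative error of the random link approximation is asymptotic to $0.583\,d^{-3/2}(3/4)^{d/2}$. At $d=10$ this is $0.44\%$, against $0.37\%$ measured in [4]. Multiplied by $d^2$, it stays between $0.43$ and $0.66$ for $2\le d\le10$, so it is easily mistaken for a $1/d^2$ law.

For $n=4$, the three-link estimate is eventually too low. This is the sign found numerically in [12] for $2\le d\le6$. That paper suggests that the different values in [4,7] come from a slip in the formulas of [15].

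We now give the proof. Throughout, $a\lesssim b$ means $a\le d^{C}b$ for all large $d$. The exponent $C$ may depend on fixed parameters, but not on $d$, $N$ or the positions of points. All paths are self-avoiding.

The first task is to estimate the diagrams. Let $r=1+2\lambda/d$ and $W(x)=\mathbf 1\{|x|\le r\}$, so that $\int W\le d^4$. For a connected graph $g$, let $W_g$ be the integral of $\prod_{xy\in g}W(x-y)$ with one vertex held fixed. The alternating sum in (2) vanishes when some link is longer than $r$, so $|\mathcal E_g|\lesssim W_g$. The dominance of rings is familiar from hard spheres in high dimension [6]; we need it in the following form.

**Lemma 1.** *If $g$ is a diagram with $n\ge3$ points, then $W_g\lesssim\tau_n^{-d/2}$. Unless $g$ is the $n$-gon, $\tau_n$ can be replaced by a larger number. Also, $\sup W^{*n}\lesssim\tau_n^{-d/2}$.*

*Proof.* Put conductances $a_e\ge0$ on the links, with sum $n-1$, and use $W(x)\le\exp[\frac12da_e(1-|x|^2/r^2)]$. The matrix-tree theorem and Stirling's formula give
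$$W_g\lesssim T_g^{-d/2},\qquad T_g=\sum_{\text{spanning trees}}\ \prod_ea_e .$$
For the polygon, $a_e=1-1/n$ gives $T_g=\tau_n$. This also bounds $W^{*n}$, because a convolution of centered Gaussians is largest at the origin.

Suppose the polygon has a chord spanning $j$ sides. Moving conductance from the sides to the chord increases $\log T_g$ at the initial rate $j(n-j)/(n-1)-1>0$.

For the other diagrams we use induction on the number of links. We may assume that no link can be deleted without destroying 2-connectivity. By the ear decomposition, $g$ is a 2-connected graph $g'$ with $p$ points, together with a path of $k\ge2$ links between two nonadjacent points of $g'$. Thus $p\ge4$ and $n=p+k-1$.

Take conductances on $g'$ with $T_{g'}\ge\tau_p$, and put $1-1/k$ on each new link. Let $R$ be the effective resistance in $g'$ between the ends of the path. The potential equal to $\pm1$ at these ends and $0$ elsewhere has energy at most $p-1$, so $R\ge4/(p-1)$. Since $(1-1/k)^k\ge1/4$ and $\tau_k\ge(k+2)/4$,
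$$T_g=T_{g'}\big[\tau_k+(1-1/k)^kR\big]>\frac{\tau_p}{p}(p\tau_k+1)\ge\frac{\tau_p}{p}\,n>\tau_n.\qquad\square$$

The integral $W_g$ factorizes over the blocks of $g$. A graph with many links on cycles has either a large block or many blocks containing cycles. Hence there are numbers $\eta_j\to0$, with $\eta_j\ge\tau_j^{-1/2}$, such that
$$W_g\lesssim\eta_j^{\,d}\quad\text{if } g \text{ is connected and at least } j \text{ of its links lie on cycles.}\tag{6}$$

Next we solve the truncated equations. The single link contributes
$$KF(t)=\int_I\mu'(t+v)F(v)\,dv$$
to $G_{\mathcal D}[F]$; call the rest $G^\circ[F]$. A vertex with penalty $t$ is unmatched when $t$ is below the cavity field it would have with penalty $\lambda$. That field is a Lipschitz function of the other penalties. By Lemma 1, $G^\circ[F]$ is therefore the tail of a signed measure of mass zero and total variation $\lesssim\tau_3^{-d/2}$. The map $F\mapsto G^\circ[F]$ on $\mathcal C$ has $L^1$ Lipschitz constant of the same order.

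**Lemma 2.** *For large $d$, Eq. (4) has a unique solution $F_{\mathcal D}\in\mathcal C$, and $KF_{\mathcal D}(t)=(1+o(1))e^t$ uniformly for $|t|\le\lambda$. If $F\in\mathcal C$ and $\|F-e^{-G_{\mathcal D}[F]}\|_1=\delta\le d^{-4}$, then $\|F-F_{\mathcal D}\|_1\lesssim\delta$. At the solution,*
$$B_d^{1/d}\beta^{\mathcal D}=\frac{\langle h\rangle+d/2}{d-1}+O(e^{-d^2/4}).\tag{7}$$

*Proof.* For $F\ge0$, the function $e^{-KF}$ is the tail of a probability measure. Multiplying tails corresponds to taking a minimum, and total variation is submultiplicative under this operation. So $F\mapsto e^{-KF}e^{-G^\circ[F]}$ maps $\mathcal C$ continuously into itself. Since $\mathcal C$ is convex and compact in $L^1$, Schauder's theorem gives a solution.

Now let $F\in\mathcal C$ satisfy $F=e^{-KF}+\xi$ with $\|\xi\|_1\le d^{-3}$, and put $c=\int e^vF(v)\,dv$. For $|t|,|v|\le\lambda$ we have $\mu'(t+v)=(1+o(1))e^{t+v}$. The range $v<-\lambda$ contributes at most $2e^{t-\lambda}$ to $KF(t)$. Thus, uniformly for $|t|\le\lambda$,
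$$KF(t)=e^t\big[(1+o(1))c+o(1)\big],\qquad c=\int_{-\lambda}^{\lambda}e^{t-KF(t)}dt+o(1).$$
Every limit point of $c$ in $[0,\infty]$ then satisfies $c=1/c$, so $c\to1$. In particular $e^{-KF(t)}\le\omega(t):=2\exp(-e^t/2)$.

Take a second such pair $F',\xi'$ and put $\Delta=e^{-KF}-e^{-KF'}$. The inequality $(a-b)\log(a/b)\ge(a-b)^2/\max(a,b)$ gives
$$\int\frac{\Delta^2}{\omega}\le-\int\Delta\,K\Delta-\int\Delta\,K(\xi-\xi').$$
The kernel $e^{t+v}$ is positive semidefinite. Also, $\iint(\mu'(t+v)-e^{t+v})^2\omega(t)\omega(v)\to0$ by dominated convergence, since $\mu'(w)\le e^w+e^{w/2}$. The first term on the right is therefore at most $o(1)\int\Delta^2/\omega$. The second is at most $d^4\|\Delta\|_1\|\xi-\xi'\|_1$. As $\|\Delta\|_1^2\le2|I|\int\Delta^2/\omega$, we obtain
$$\|F-F'\|_1\lesssim\|\xi-\xi'\|_1 .$$
In Eq. (4), $\xi=e^{-KF}(e^{-G^\circ[F]}-1)$. Its norm and its Lipschitz constant are exponentially small in $d$, so uniqueness and stability follow.

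For (7), put $\tilde h=h+d/2$, and let $\mathcal E_p$ and $G_p$ collect the diagrams with $p$ points. The integral over positions in (2) is a $C^1$ function of the $h_i$, because two matchings tie only on a null set. It vanishes when some $h_i=-d-\lambda$, and it is homogeneous of degree $1+d(p-1)$ in the $\tilde h_i$. Hence
$$\int FG_p\,dt=-p\,\mathcal E_p,\qquad\int\tilde h\,G_p\,d\rho=-[1+d(p-1)]\,\mathcal E_p .$$
At the solution $G=-\log F$. Integration by parts gives $\int\tilde h\,G\,d\rho=\langle\tilde h\rangle+\int FG\,dt$, up to a boundary term $\lesssim F(\lambda-)\le e^{-d^2/2}$. To this accuracy $\langle\tilde h\rangle=-(d-1)\sum(p-1)\mathcal E_p$. Since $\mathcal S_{\mathcal D}+d/2=\langle\tilde h\rangle-\sum(p-1)\mathcal E_p$, Eq. (7) follows. $\square$

We come to the main point, which is that the Euclidean cavity field nearly solves (4). Fix $A>0$ and put $\epsilon=e^{-Ad}$. Let $\Pi$ be a Poisson process of unit intensity on a cubic torus of volume $N$, with links between points at distance at most $r$. We take $N$ so large that none of the finitely many graphs used below winds around the torus.

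Give the points independent penalties of law $P$: equal to $\lambda$ with probability $1-\epsilon$, and uniform on $I$ otherwise. The rare low penalties act as a small mass. We use two standard facts about Poisson processes [11]. One is the Mecke formula $E\sum_{y\in\Pi}\Psi(y,\Pi)=\int E\Psi(y,\Pi+y)\,dy$, with its multi-point version. The other is the Poincaré inequality $\operatorname{Var}\Xi\le\int E[\Xi(\Pi+z)-\Xi(\Pi)]^2dz$.

The influence of $z$ on $x$ is $D_X(x,z)=h_X(x)-h_{X-z}(x)$, which is symmetric in $x$ and $z$. Part (a) below is an averaging argument in the spirit of Wegner [19]. Random vertex weights were also used for monomer-dimer ground states by Krishnan and Ray [10].

**Lemma 3.** *(a) Let $z$ be a vertex of a finite graph $X$. Let $V$ be a set of other vertices with independent penalties of law $P$, everything else being fixed. Then $\sum_{x\in V}E|D_X(x,z)|\le|I|/\epsilon$.*

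*(b) Let $X$ consist of a fixed finite graph $X_0$ and the points of $\Pi$ in some region. Links from these points to $X_0$ may be deleted independently. Let $x\in X_1\subset X_0$, $z\in X_0\setminus X_1$ and $L\le L^*$. Call $x$ screened if all paths from $x$ with at most $L^*$ steps stay in $X_1\cup\Pi$, and those with $L^*$ steps contain $L$ consecutive points of $\Pi$. Then*
$$E\big[\,|D_X(x,z)|\,;\ x\text{ screened}\big]\le\mathcal N\,\frac{|I|}{\epsilon}\,\sup W^{*L},$$
*where $\mathcal N$ is the expected number of paths from $x$ in $X_1\cup\Pi$ with at most $L^*$ steps.*

*Proof.* (a) By (1), $D_X(x,z)=\min(u_x,\varphi)-\min(u_x,\varphi')$, where $\varphi,\varphi'\ge-d-\lambda$ do not depend on $u_x$. The probability that $u_x$ lies strictly between $\varphi$ and $\varphi'$ is thus at least $\epsilon E|D_X(x,z)|/|I|$. When this happens, $x$ is matched in every optimum of one of $X$ and $X-z$, and unmatched in every optimum of the other.

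The two optima can be chosen to differ only along an alternating path starting at $z$, since any other component of their difference can be switched at no cost. Apart from $z$, only the far end of this path changes status. So the event occurs for at most one $x$.

(b) If $x$ is not linked to $z$, Eq. (1) gives $|D_X(x,z)|\le\sum_{y\sim x}|D_{X-x}(y,z)|$. Iterate until the last $L$ points of the path belong to $\Pi$. Then drop the screening event and apply the Mecke formula to all Poisson points of the path.

These points, except the last one $y$, have been deleted from the graph in which $D(y,z)$ is evaluated. So $E|D(y,z)|$ does not depend on their positions. Integrating the $L-1$ points before $y$ gives at most $\sup W^{*L}$. By (a) and the Mecke formula, $\int E|D(y,z)|\,dy\le|I|/\epsilon$ over the region. The initial part of the path contributes at most $\mathcal N$. $\square$

Since $\sup W^{*L}\lesssim(e/L)^{d/2}$, a number of steps independent of $d$ compensates for any fixed power of $1/\epsilon$. This is why the massless mode does no harm.

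To describe several cavity fields at once, we use an algebra that takes the place of replicas. A *response* on a finite set $S$ is a real function $\phi$ on its subsets with $\phi(\emptyset)=0$ and $\phi(T+x)\le\phi(T)+\lambda$. It extends to larger sets by charging $\lambda$ for each extra point. Define
$$(\phi\star\psi)(T)=\min_{T'\subseteq T}\big[\phi(T')+\psi(T\setminus T')\big],\qquad(\mathrm{Tr}_y\phi)(T)=\phi(T+y)-\phi(\{y\}).$$
The first operation glues two subsystems along $S$. The second makes $y$ an ordinary point of the system.

Under $\star$, finite signed measures on responses form a commutative algebra. Its unit $1$ is the point mass at $T\mapsto\lambda|T|$. Traces commute with each other and with factors not involving the traced point. On a single point, the product is the multiplication of tails.

The link $xy$ has response $\lambda$ on $\{x\}$ and on $\{y\}$, and $\min(w_{xy},2\lambda)$ on $\{x,y\}$. Write its point mass as $1+f_{xy}$. Let $|\alpha|$ denote total variation. Let $\|\alpha\|$ be the supremum of $|\alpha(\Theta)|$ over test functions that are bounded by 1 and 1-Lipschitz in the maximum norm. Then
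$$|f_{xy}|\le2W(x-y),\qquad\|\alpha\alpha'\|\le\|\alpha\|\,|\alpha'|,\qquad\|\mathrm{Tr}_y\alpha\|\le2\|\alpha\|.$$

Now insert into $\Pi$ a finite set $S$ of *roots*, with independent penalties of law $P$ and no links among them. Keep each link from a root $x$ to $\Pi$ independently with probability $s_x$. Let $\mathcal L_S$ be the law of the response $T\mapsto C(\Pi+T)-C(\Pi)$. Put $\rho_x=\mathcal L_{\{x\}}$ and $\rho^S=\prod_{x\in S}\rho_x$. When $s_x=1$, $\rho_x$ is the law $\rho$ of the Euclidean cavity field.

The centered correlations are
$$\mathcal H_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathcal L_T\,\rho^{S\setminus T},$$
so that $\mathcal H_\emptyset=1$ and $\mathcal H_{\{x\}}=0$. Similar quantities are used in kinetic theory [16].

A *rooted graph* consists of the roots and some inner vertices, with no links between roots and with every inner vertex connected to a root. Call it *linking* if every root is joined by a path to another root. Let $W_g(S)$ be the integral of $\prod W$ over its inner vertices.

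**Proposition 4.** *Given $A$ and $|S|\ge2$, there is a finite family of linking graphs such that, uniformly in the positions and the $s_x$,*
$$\|\mathcal H_S\|\lesssim\sum_gW_g(S)+\epsilon .$$

*Proof.* Choose $L\ge3$, then $L'\ge L$, and then $k\ge3$, so that, with $L^*=|S|L'$,
$$\eta_L\le e^{-6A},\qquad2L\,\eta_{L'}\le e^{-2A},\qquad(2L+L^*)\,\eta_k\le e^{-A}.$$

Let $\bar\Pi$ be the superposition of independent copies $\Pi^0$ and $\Pi^x$, $x\in S$. Each point carries as marks its label, its penalty, and the coins deciding its links to the roots. Let $\Phi_T$ be the response when the roots in $T$ are attached to $\Pi^0$ and every other root $x$ to its own $\Pi^x$. Then
$$\mathcal H_S(\Theta)=E\sum_T(-1)^{|S\setminus T|}\Theta(\Phi_T).$$

A *route* is a path with steps of length at most $r$ and interior points in $\bar\Pi$, marks being ignored. A direct step between two roots is not allowed. A root is *isolated* if no route of at most $L$ steps joins it to another root. By the Mecke formula, the probability that no root is isolated is $\lesssim\sum_gW_g(S)$ for finitely many linking graphs.

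Let $E_x$ be the event that $x$ is the first isolated root in some fixed order. It remains to show that, for $x\notin T$,
$$\big|E[\Theta(\Phi_{T+x})-\Theta(\Phi_T);\,E_x]\big|\lesssim\epsilon.\tag{8}$$

*Step 1: an isolated root does not interact with the others.* Let $Y$ be the restriction of $\Phi_T$ to $S-x$. Let $h^0$ and $h^x$ be the cavity fields of $x$ when it is inserted alone into $\Pi^0$ and into $\Pi^x$. Then $\Phi_T=Y\star h^x$.

On $E_x$ the root $x$ is screened, with $X_1=\{x\}$ and both length parameters equal to $L$. Remove the other roots one at a time and apply Lemma 3(b). This replaces $\Phi_{T+x}$ by $Y\star h^0$ in (8), with error $\lesssim\eta_L^d/\epsilon\le\epsilon$.

*Step 2: the other roots do not feel the neighborhood of $x$.* Let $\mathcal B$ be the set of points of $\bar\Pi$ reached from $x$ by routes of at most $k$ steps. Let $\partial\mathcal B$ be those that need exactly $k$ steps. Divide the torus into three regions:

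- $\Omega_0$ is the union of the balls of radius $r$ around $x$ and around $\mathcal B\setminus\partial\mathcal B$;
- $\Omega_1$ is the part outside $\Omega_0$ within distance $2Lr$ of $\partial\mathcal B$;
- $\Omega_2$ is the rest.

Let $\mathcal F$ be generated by the positions of $\mathcal B=\bar\Pi\cap\Omega_0$. Given $\mathcal F$, the marks of $\mathcal B$ and the processes in $\Omega_1$ and $\Omega_2$ are independent, and the last two are Poisson.

Consider two exceptional events. The first is that a route of more than $L$ and at most $k+L^*$ steps joins $x$ to another root. Its probability is $\lesssim\eta_L^d$. The second is that $\partial\mathcal B$ comes within distance $(2L+L^*)r$ of a root. Its probability is $\lesssim(2L+L^*)^d\eta_k^d\le\epsilon$.

On $E_x$, outside these events, no path of at most $L^*$ steps from $S-x$ reaches a point of $\bar\Pi$ in $\Omega_0\cup\Omega_1$. Condition on those points and delete them one at a time. Each value of $Y$ is a telescoping sum of cavity fields of roots. These roots are screened, with $X_1$ consisting of roots, Poisson region $\Omega_2$, and parameters $L',L^*$.

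The expected number of deleted points is $\lesssim(2L)^d$. So Lemma 3(b) replaces $Y$ by the response $Y'$ computed from $\bar\Pi\cap\Omega_2$ alone, with error $\lesssim(2L\eta_{L'})^d/\epsilon\le\epsilon$.

Let $E_x'$ be $E_x$ with the second exceptional event removed. This event is determined by $\mathcal F$ and $\bar\Pi\cap\Omega_2$, because $\Omega_1$ is then farther than $Lr$ from all roots.

*Step 3: the law of the field at $x$ does not feel $\Omega_2$.* Let $h$ be $h^0$ or $h^x$, let $\theta$ be 1-Lipschitz, and put
$$\Xi=E[\theta(h)\mid\mathcal F,\bar\Pi\cap\Omega_2].$$
Routes from $x$ with at most $k+2L$ steps stay in $\Omega_0\cup\Omega_1$. Let $\mathcal Z$ be the event that one of them has more than $k+L$ steps and ends in $\mathcal B$. Such a route and a shortest route to the same point differ in at least $L$ links, and these lie on cycles of their union. Hence $P(\mathcal Z)\lesssim\eta_L^d$ by (6).

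Outside $\mathcal Z$ the root $x$ is screened, with $X_1\subseteq\mathcal B+x$, Poisson region $\Omega_1$, and parameters $L,k+2L$. Whatever the configuration in $\Omega_2$, adding a point $z$ there changes $\Xi$ by at most
$$\zeta=\mathcal N\,\frac{|I|}{\epsilon}\sup W^{*L}+|I|\,P(\mathcal Z\mid\mathcal F).$$
Here $\mathcal N$ is the expected number, given $\mathcal F$, of routes from $x$ with at most $k+2L$ steps, so $E\mathcal N\lesssim1$. By Lemma 3(a), the mean absolute change given $\mathcal F$, integrated over $z$, is at most $|I|/\epsilon$. The Poincaré inequality gives
$$E\operatorname{Var}(\Xi\mid\mathcal F)\le\frac{|I|}{\epsilon}\,E\zeta\lesssim\epsilon^{-2}\eta_L^d\le\epsilon^4 .$$

Up to an additive constant and an error $\epsilon$, any 1-Lipschitz function on $I$ is a combination of $O(|I|/\epsilon)$ fixed 1-Lipschitz ramps, with coefficients in $[-1,1]$. So the law of $h$ given $\mathcal F$ and $\bar\Pi\cap\Omega_2$ is at mean distance $\lesssim\epsilon$, in the norm $\|\cdot\|$, from its law given $\mathcal F$ alone.

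By the symmetry of the labels, this last law is the same for $h^0$ and $h^x$. Hence $E[\Theta(Y'\star h);E_x']$ has the same value for both, up to an error $\lesssim\epsilon$. This proves (8). $\square$

With this bound we can derive the diagram expansion with a remainder. We use Kirkwood's device of switching on the links of one point gradually [9].

**Proposition 5.** *Given $A$, let $M$ be sufficiently large, and let $\mathcal D'$ consist of all diagrams with at most $M+2$ points. The tail $F$ of the Euclidean cavity field satisfies*
$$\|F-e^{-G_{\mathcal D'}[F]}\|_1\lesssim\epsilon .$$

*Proof.* Fix a root $x\in S$ and write $\partial=\partial/\partial s_x$. For $J\subseteq S-x$ put
$$\mathbf I_J\,\alpha=\int dy\ \mathrm{Tr}_y\Big[f_{xy}\prod_{z\in J}s_zf_{zy}\ \alpha\Big],$$
where the new point has $s_y=1$. Differentiating the link probabilities and applying the Mecke formula gives the exact hierarchy
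$$\partial\mathcal L_S=\sum_J\mathbf I_J\,\mathcal L_{S+y}.\tag{9}$$

*Step 1: a formal solution.* Call a rooted graph *irreducible* if, after deleting any one vertex, every remaining inner vertex is still connected to a root. To such a graph with $p$ labelled inner vertices assign
$$\frac1{p!}\prod_{z\in S}s_z^{\deg z}\int dy_1\cdots dy_p\ \mathrm{Tr}_{y_1}\cdots\mathrm{Tr}_{y_p}\Big[\prod_ef_e\prod_i\rho_{y_i}\Big].$$
Let $Z_S$ be the formal sum of these terms. Let $Z_S^\circ$ be the part in which every root has positive degree; its graphs are linking. Order by order in the number of inner vertices,
$$\partial Z_S+b\,Z_S=\sum_J\mathbf I_J(\rho_yZ_{S+y}),\qquad b=\mathbf I_\emptyset(\rho_yZ_{\{x,y\}}).\tag{10}$$

Indeed, the right side counts graphs with a marked link $xy$ that are irreducible when $y$ is regarded as a root. If $y$ can reach $S-x$ without passing through $x$, the graph is irreducible for $S$, and these graphs give $\partial Z_S$. Otherwise it splits at $x$ into a graph of $b$ and a graph of $Z_S$.

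The graphs of $b$ are exactly the diagrams rooted at $x$ with a marked link at $x$. Therefore $\int_0^1b\,ds_x$ has tail $-G[F]$, diagram by diagram.

*Step 2: centering.* Put $b_0=\mathbf I_\emptyset\rho_y$ and $\kappa=\mathbf I_\emptyset\mathcal H_{\{x,y\}}$. For a single root, (9) reads
$$\partial\rho_x=b_0\rho_x+\kappa.\tag{11}$$
The element $b_0$ is a positive multiple of (a probability measure minus $1$). So $e^{sb_0}$ is a probability measure for $s\ge0$.

Substitute $\mathcal L_T=\sum_{U\subseteq T}\mathcal H_U\rho^{T\setminus U}$ in (9), and $Z_T=\sum_{U\subseteq T}Z_U^\circ$ in (10). By Möbius inversion we may keep only the terms that involve every root of $S-x$. For $|S|\ge2$ this gives
$$(\partial-b_0)\mathcal H_S={\sum}'\,\mathbf I_J\big(\rho^{(S+y)\setminus U}\mathcal H_U\big)-\kappa\,\mathcal H_{S-x},$$
$$\partial Z_S^\circ={\sum}'\,\mathbf I_J(\rho_yZ_U^\circ)-(b-b_0)(Z_S^\circ+Z_{S-x}^\circ).$$
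The primed sums run over $J\subseteq S-x$ and $U\subseteq S+y$ such that $S-x\subseteq J\cup U$, and such that $J\neq\emptyset$ or $y\in U$.

From now on, truncate every $Z$ at $M$ inner vertices, including the one in $b$. Put
$$\mathcal R_S=\mathcal H_S-\rho^SZ_S^\circ,\qquad\chi=\kappa-(b-b_0)\rho_x=\mathbf I_\emptyset\mathcal R_{\{x,y\}}.$$
The remainder $\mathcal R_S$ vanishes if $|S|\le1$ or $s_x=0$. The last two equations and (11) give
$$(\partial-b_0)\mathcal R_S={\sum}'\,\mathbf I_J\big(\rho^{(S+y)\setminus U}\mathcal R_U\big)-\kappa\,\mathcal R_{S-x}-\chi\,\rho^{S-x}(Z_S^\circ+Z_{S-x}^\circ)+\mathcal T_S.\tag{12}$$
The truncation term $\mathcal T_S$ is a finite sum of graphs with more than $M$ inner vertices. Each is an irreducible graph, possibly with a 2-connected graph attached at $x$.

*Step 3: iteration.* Let $\Lambda$ be a connected graph and $S$ a set of its vertices. Define
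$$e(\Lambda,S)=\int\prod_{uv\in\Lambda}W(u-v)\ \sup_s\|\mathcal R_S\|,$$
with one vertex held fixed. Let $\bar e$ be its value for a single link with both ends in $S$. Then $\|\chi\|\lesssim\bar e$ and $|\kappa|\lesssim1$.

Solve (12) using the probability measures $e^{sb_0}$, and integrate over $\Lambda$. For any choice of $x\in S$,
$$e(\Lambda,S)\lesssim{\sum}'e(\Lambda_J,U)+e(\Lambda,S-x)+\tau_3^{-d/2}\,\bar e+\eta_M^d,\tag{13}$$
where $\Lambda_J$ is $\Lambda$ with a new vertex $y$ linked to $x$ and to $J$. For the third term, a linking graph closes at least one cycle with $\Lambda$. For the fourth, every inner vertex of $\mathcal T_S$ lies on a cycle once $\Lambda$ is added.

Choose $j$ with $\eta_j\le e^{-A}$, and $M$ so large that $\eta_M\le e^{-A}$. Starting from $\bar e$, apply (13) repeatedly to its first two terms. Call a step with $J\ne\emptyset$ a *loop step*. Every other step removes $x$ from $S$, or adds to $S$ a new pendant neighbor of $x$, or does both.

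At the start, and after each loop step, designate one root as the spectator. Always take for $x$ a root other than the spectator that is closest to it in $\Lambda$. Discard terms with at most one root. Stop as soon as one of the following holds:

1. there have been $j$ loop steps;
2. there are at least $j$ roots;
3. all other roots are at distance at least $j$ from the spectator.

The number of steps is bounded in terms of $j$. Between loop steps, no root is created at the current minimal distance from the spectator, and fewer than $j$ consecutive steps can keep $x$. So this distance increases at least once in every $j^2$ steps.When we stop, Proposition 4 and the definition of $Z_S^\circ$ give $\|\mathcal R_S\|\lesssim\sum_gW_g(S)+\epsilon$, with linking graphs $g$. In each of the three cases, $\Lambda\cup g$ has at least $j$ links on cycles. In the first, $\Lambda$ already has them. In the second, every root lies on a cycle. In the third, the path of $g$ from the spectator to another root closes a cycle of length at least $j$.

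By (6), every stopped term is $\lesssim\epsilon$. Thus $\bar e\lesssim\epsilon+\tau_3^{-d/2}\bar e$. Since $\bar e$ is finite, $\bar e\lesssim\epsilon$.

*Step 4: the one-point equation.* Equation (11) now says $\partial\rho_x=b\rho_x+\chi$ with $\|\chi\|\lesssim\epsilon$. Its propagator has total variation at most 2, because $|b-b_0|\lesssim\tau_3^{-d/2}$. At $s_x=0$ we have $\rho_x=P$, and $|P-1|\le2\epsilon$. Hence
$$\Big\|\rho-\exp\int_0^1b\,ds_x\Big\|\lesssim\epsilon .$$
For a measure of mass zero on $I$, the $L^1$ norm of the tail is at most $|I|$ times the norm $\|\cdot\|$. This proves the proposition. $\square$

We can now pass from the cavity field to the length. By Lemma 2 and Proposition 5, $\|F-F_{\mathcal D'}\|_1\lesssim\epsilon$ for all large $N$. An unmatched point has $h=u$, so the density $q$ of unmatched points satisfies
$$q\le\epsilon+\int_{\lambda-1}^{\lambda}F\,dt\lesssim\epsilon .$$

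In units of length the penalties are $\frac12+u/d$. Let $\mathcal U(N)$ be the mean optimum in these units. Then $N^{-1/d}\mathcal U(N)$ is the mean optimum on a torus of volume 1, with intensity $N$ and penalties multiplied by $N^{-1/d}$. Differentiating both the intensity and the penalties gives
$$\frac{d}{dN}\big[N^{-1/d}\mathcal U(N)\big]=N^{-1/d}\Big[\frac12+\frac{\langle h\rangle}{d}+O(q)\Big].$$
Integrate this and use (7). Every limit point of $\mathcal U(N)/N$ is at distance $\lesssim\epsilon$ from $B_d^{1/d}\beta^{\mathcal D'}$.

These limit points are at most $B_d^{1/d}\beta^E$, since a perfect matching is admissible in the penalized problem. In the other direction, raise all penalties to length $d$. This raises the mean optimum by at most $2dqN$. In the new optimum the unmatched points are at least $2d$ apart, so there are at most $d^{-d}N$ of them.

Any $k$ points in the unit cube lie on a tour of length $O(\sqrt d\,k^{1-1/d})$ as $k\to\infty$ [5]. So the remaining points can be paired at a cost $O(d^{2-d}N)$. We conclude that
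$$|\beta^E-\beta^{\mathcal D'}|\lesssim e^{-Ad}.\tag{14}$$

The same computation identifies the first truncation with the random link model. We use two results of Wästlund [18] for that model with a constant penalty. The law of the cavity field converges to a solution of $F=e^{-KF}$, and the limiting optimum tends to that of the perfect matching as the penalty tends to infinity.

With penalty $\lambda$, Lemma 2 gives $q\le e^{-d^2/4}$, and the scaling argument above applies unchanged. At a length penalty $\ell\ge d$, the unmatched points form an independent set in a random graph of mean degree $(2\ell)^d$. A first moment bound shows that their density is at most $\ell^{-d/2}$. This density is the derivative of the optimum in $\ell$, and its integral over $\ell\ge d$ is $O(e^{-Ad})$ for every $A$. This proves the last assertion of the theorem.

It remains to compare two truncations. Given $\mathcal D$ and $n$, choose $A$ with $e^{-A}<\tau_n^{-1/2}$. Then choose $\mathcal D'$ as in Proposition 5, containing $\mathcal D$ and the $n$-gon. Lemmas 1 and 2 give $\|F_{\mathcal D'}-F_{\mathcal D}\|_1\lesssim\tau_n^{-d/2}$.

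The gradient of $\mathcal S_{\mathcal D}$ is $-\log F-G_{\mathcal D}[F]$. On the segment between the two solutions, both $-\log F$ and $G_{\mathcal D}[F]$ differ from $KF_{\mathcal D}$ by $\lesssim\tau_3^{-d/2}$, uniformly in $t$. Therefore
$$\Big|\mathcal S_{\mathcal D'}[F_{\mathcal D'}]-\mathcal S_{\mathcal D}[F_{\mathcal D}]-\sum_{g\in\mathcal D'\setminus\mathcal D}\mathcal E_g[F_{\mathcal D'}]\Big|\lesssim(\tau_3\tau_n)^{-d/2}.$$
By Lemma 1, every term of the sum other than the $n$-gon is exponentially smaller than $\tau_n^{-d/2}$. Since $B_d^{1/d}\beta^E\to\frac12$ [2], the theorem follows from (14) and the next lemma. Its result agrees with the large $d$ limit of the replica formulas for polygons in [12].

**Lemma 6.** *If $g$ is the $n$-gon, then $\mathcal E_g[F_{\mathcal D'}]\sim\frac12(-1)^nc_n\,d^{-1/2}\tau_n^{-d/2}$.*

*Proof.* Put $a=1-1/n$, and let $z_1,\dots,z_n$ be the sides of the polygon. The integration measure in (2) equals $\exp(\frac12ad\sum|z_i|^2)$ times a Gaussian measure of total mass $[(2\pi/d)^{d/2}/B_d]^{n-1}\tau_n^{-d/2}$.

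Under the normalized Gaussian measure, $(|z_i|^2)_i$ is a sum of $d$ independent, identically distributed vectors. Its entries have mean 1 and covariance $2\Sigma/d$, where $\Sigma$ has diagonal entries 1 and all other entries $(n-1)^{-2}$. Thus
$$\det\Sigma=n^n(n-2)^{n-1}/(n-1)^{2n-1}.$$
Every nonzero linear combination of the entries of one summand is a nonzero Gaussian quadratic form. So a power of the characteristic function is integrable, and the local limit theorem for densities holds uniformly [3, §19].

By Stirling's formula, the weights $w_1,\dots,w_n$ of the sides have density
$$(\pi d\det\Sigma)^{-1/2}\,\tau_n^{-d/2}\,\big[e^{a\sum w_i}+o(1)\big],$$
locally uniformly. For $-d\le w_i\le2\lambda$, the bracket is at most a constant times $\prod(e^{aw_i}+e^{aw_i/2})$.

Up to an exponentially small total variation, the penalties have the law with tail $e^{-KF_{\mathcal D'}}$. By Lemma 2, $e^h$ then tends in law to a standard exponential variable, with uniformly exponential tails.

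Now $C=\sum h_i-\mathsf M$, where $\mathsf M$ is the maximum total gain of a matching and link $i$ has gain $v_i=h_{i-1}+h_i-w_i$. The alternating sum in (2) vanishes unless all $v_i>0$. Changing variables from $w$ to $v$ and using dominated convergence, we get
$$\mathcal E_g=-\frac{\tau_n^{-d/2}}{2n\sqrt{\pi d\det\Sigma}}\ \frac{\Gamma(1+2a)^n}{a^{n+1}}\ \big[m_n+o(1)\big].\tag{15}$$
Here $m_n=E\sum_{g'\subseteq g}(-1)^{n-|g'|}\mathsf M(g')$, for independent standard exponential gains.

Let $p_k$ be the mean of $\mathsf M$ on a path with $k$ vertices. Then
$$m_n=E\,\mathsf M(g)-n(p_n-p_{n-1}).\tag{16}$$
To see this, expand $\mathsf M$ in its Möbius coefficients, which vanish on disconnected sets of links. The terms $np_n$ and $np_{n-1}$ come from deleting a link or a vertex of $g$ in all possible ways. An arc of $k<n$ links is therefore counted $1-(n-k)+(n-k-1)=0$ times on the right.

Along a path, the successive increments of $\mathsf M$ obey $y_i=(v_i-y_{i-1})_+$. This is a Markov chain with kernel
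$$Q(y,dy')=(1-e^{-y})\,\delta_0(dy')+e^{-y-y'}dy'.$$
By induction, the continuous part of $Q^k(y,\cdot)$ is $\big[\frac23+(-\frac12)^{k-1}(e^{-y}-\frac23)\big]e^{-y'}dy'$. Starting from $y=0$ gives
$$p_n-p_{n-1}=\tfrac23+\tfrac43(-\tfrac12)^n .$$

On the polygon the same recursion has a periodic solution, since the return map is continuous and bounded. Its slopes are $0$ and $(-1)^n$. So the solution is unique unless $n$ is even and $\sum(-1)^iv_i=0$, which is a null event. Almost surely,
$$\mathsf M(g)=\sum y_i-\min y_i .$$
Indeed, $v_i\le y_{i-1}+y_i$ gives $\mathsf M\le\sum y_i$. If some $y_j=0$, the path obtained by deleting link $j$ attains this bound. If all $y_i>0$, then $v_i=y_{i-1}+y_i$ for every $i$, so $n$ is almost surely odd, and the best matching omits the smallest $y_i$.

On configurations with some $y_j=0$, the law of the periodic solution is $\prod Q(y_{i-1},dy_i)$. On those with all $y_i>0$, it is this measure multiplied by the Jacobian $1-(-1)^n$. Consequently
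$$Ey_1=\int_0^\infty y\Big[\tfrac23+(-\tfrac12)^{n-1}\big(e^{-y}-\tfrac23\big)\Big]e^{-y}dy-\tfrac12(-\tfrac12)^n=\tfrac23+\tfrac13(-\tfrac12)^n,$$
and $E\min y_i=\mathbf 1_{n\text{ odd}}\,2^{-n}/n$. Equation (16) becomes
$$m_n=-n\big(-\tfrac12\big)^n\big(1-\mathbf 1_{n\text{ odd}}/n^2\big).$$
Substituting in (15) and using $\Gamma(1+2a)=2a\,\Gamma(2a)$ proves the lemma, and with it the theorem. $\square$

In summary, the expansion in link correlations is an asymptotic expansion of the Euclidean matching constant as $d\to\infty$. Long loops contribute on ever smaller exponential scales and produce no power of $1/d$. When the expansion is truncated at a fixed number of points, the error is asymptotic to the first omitted polygon, so successive truncations lie alternately above and below $\beta^E(d)$ at large $d$. The proof does not assume replica symmetry. It rests on two facts: removing a point changes the optimum along a single path, and in high dimension a path spreads out within a bounded number of steps. We have not estimated the dimension at which each order sets in, and whether the full series converges at a fixed $d$ remains open.

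---

[1] D. Aldous. The $\zeta(2)$ limit in the random assignment problem. *Random Structures Algorithms*, 18:381–418, 2001.

[2] D. Bertsimas and G. van Ryzin. An asymptotic determination of the minimum spanning tree and minimum matching constants in geometrical probability. *Oper. Res. Lett.*, 9:223–231, 1990.

[3] R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

[4] J. H. Boutet de Monvel and O. C. Martin. Mean field and corrections for the Euclidean minimum matching problem. arXiv:cond-mat/9701182, 1997.

[5] L. Few. The shortest path and the shortest road through $n$ points. *Mathematika*, 2:141–144, 1955.

[6] H. L. Frisch and J. K. Percus. High dimensionality as an organizing device for classical fluids. *Phys. Rev. E*, 60:2942, 1999.

[7] J. Houdayer, J. H. Boutet de Monvel, and O. C. Martin. Comparing mean field and Euclidean matching problems. *Eur. Phys. J. B*, 6:383–393, 1998.

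[8] P. Jaillet. Cube versus torus models and the Euclidean minimum spanning tree constant. *Ann. Appl. Probab.*, 3:582–592, 1993.

[9] J. G. Kirkwood. Statistical mechanics of fluid mixtures. *J. Chem. Phys.*, 3:300–313, 1935.

[10] K. Krishnan and G. Ray. Uniqueness and CLTs for the ground state of the disordered monomer-dimer model on $\mathbb Z^d$. Preprint, 2024.

[11] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[12] C. Lucibello, G. Parisi, and G. Sicuro. One-loop diagrams in the random Euclidean matching problem. *Phys. Rev. E*, 95:012302, 2017. arXiv:1609.09310.

[13] M. Mézard and G. Parisi. Replicas and optimization. *J. Phys. Lett. France*, 46:L771–L778, 1985.

[14] M. Mézard and G. Parisi. Mean-field equations for the matching and the travelling salesman problems. *Europhys. Lett.*, 2:913–918, 1986.

[15] M. Mézard and G. Parisi. The Euclidean matching problem. *J. Phys. France*, 49:2019–2025, 1988.

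[16] T. Paul, M. Pulvirenti, and S. Simonella. On the size of chaos in the mean field dynamics. *Arch. Ration. Mech. Anal.*, 231:285–317, 2019.

[17] J. M. Steele. Subadditive Euclidean functionals and nonlinear growth in geometric probability. *Ann. Probab.*, 9:365–376, 1981.

[18] J. Wästlund. Replica symmetry of the minimum matching. *Ann. of Math.*, 175:1061–1091, 2012. See also arXiv:0908.1920, Section 2.

[19] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B*, 44:9–15, 1981.

**TABLE I.** The constants in Eq. (5), when all diagrams with fewer than $n$ points are kept.

| $n$ | Approximation | $1/\tau_n$ | $(-1)^nc_n$ |
|---|---|---|---|
| 3 | random link | $3/4$ | $-0.583$ |
| 4 | three-link | $16/27$ | $+0.480$ |
| 5 | up to four points | $125/256$ | $-0.392$ |
| 6 | up to five points | $1296/3125$ | $+0.370$ |
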